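# Multi-Armed Bandits with Interference and Hidden Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Frazier and Kallus showed that a large market removes the tail risk of an adaptive experiment with spatial interference. With $N$ units and $T$ rounds, the probability that their policy's regret exceeds $O(\sqrt T)$ vanishes as $N\to\infty$. That policy uses the location of every unit. We prove that the guarantee cannot be extended to unknown locations, even though the optimal expected regret can. At failure probabilities $\delta\ge 1/N$, no policy improves on a switchback policy by more than a constant factor. If interference has unbounded range, however fast it decays, every policy can be made to suffer regret $T^{1-o(1)}$ with a probability that does not decrease in $N$. If each reward depends on a neighborhood of $d$ units, we determine the far tail for two arms. The minimax probability of regret $xT$ is $\exp(-\Theta(NTx^d))$ for $(\log N/T)^{1/d}\lesssim x\lesssim 1$, whereas it is at least $2^{-T-1}$ for $x\lesssim T^{-1/(d-1)}$. The matching policy learns its clusters from adversarial rewards.

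## 1 Introduction

A platform running a long A/B test cares about what the test costs on average, and also about what it might cost on a bad draw. A *switchback* policy gives the whole market one treatment in each period, so its outcome rests on a few coin flips. Treating different neighborhoods differently spreads this risk. Under interference, however, units that affect each other should be treated alike, and the platform may not know which units these are. For example, a delivery service may log the revenue of every account while being barred from using its address.

Jia, Frazier and Kallus (2024), henceforth JFK, model such experiments as *multi-armed bandits with interference*. There are $N$ units at known points of the plane. Rewards are adversarial, and influence decays with distance. Regret is measured per unit, against the best treatment applied to everyone.

Switchback policies attain the optimal expected regret, of order $\sqrt T$. The main result of JFK is that cluster randomization also makes the tail of the regret vanish in $N$. For interference of range $\kappa$, their Corollary 4.8 gives regret $O(\sqrt T)$ except with probability $\exp(-\Omega(N/(\kappa^2T)))$. Their Corollary 4.9 gives a vanishing tail under power-law decay.

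Locations play no part in the bound on expected regret. We ask whether the tail bound can also do without them. There is reason for hope, since the learner observes $NT$ individual rewards and needs only a rough partition of the market.

### 1.1 Our Contributions

Suppose the units occupy a square grid in an unknown order. Let ${\rm Tail}(R)$ be the smallest worst-case probability of regret at least $R$ that a policy can achieve.

1. **Switchback is optimal at ordinary confidence levels.** Under any nontrivial interference and for $\delta\ge\max\{1/N,e^{-T}\}$, the best regret bound that holds with probability $1-\delta$ is $\Theta(\sqrt{T\log(1/\delta)})$. This is the rate for a single unit; see Theorem 3.2.

2. **The tail does not vanish.** With neighborhoods of $d$ units, ${\rm Tail}(R)\ge2^{-T-1}$ for $R$ of order $T^{1-1/(d-1)}$, however large $N$ is. Under power-law decay, this holds for $R=T/{\rm polylog}\,T$. The tail also fails to vanish if the policy knows each unit's district, for any fixed number of districts. See Theorem 4.1 and Section 4.3.

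3. **The exact order of the far tail.** Once $R\gtrsim T^{1-1/d}(\log N)^{1/d}$, the market size helps again. We prove matching bounds on $\log{\rm Tail}(R)$ in this range; see Corollary 5.4. Against an adaptive adversary, this threshold is itself optimal up to the factor $(\log N)^{1/d}$; see Proposition 5.5.

For fixed $d$ and $N\ge T$, the results are as follows.

| Regret level $R$ | $-\log{\rm Tail}(R)$ |
|---|---|
| $\sqrt T\lesssim R\lesssim\sqrt{T\min\{\log N,T\}}$ | $\Theta(R^2/T)$ |
| $R\lesssim T^{1-1/(d-1)}$ | at most $T+1$ |
| $T^{1-1/d}(\log N)^{1/d}\lesssim R\lesssim T$ | $\Theta\big(NT(R/T)^d\big)$ |

We do not determine the exact order between the first and third rows. The lower bounds hold for any number of arms. The policy of Section 5 is for two arms, its constants are exponential in $d$, and we do not claim that it is computationally efficient.

### 1.2 Related Work

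The closest work is JFK, whose model of decay comes from Leung (2022). Their general lower bound concerns expected regret. We use their results only for comparison. Later work with a known network includes Jamshidi et al. (2026), on stochastic rewards, and Z. Wang et al. (2025), on the trade-off between regret and inference under adversarial rewards.

Bandits on an unknown network are studied by Agarwal et al. (2024), X. Wang et al. (2026) and Gleich et al. (2026). These papers assume a fixed mean reward function and compete with the best individualized assignment, which itself depends on the network. With the benchmark of JFK, the network can be ignored at no cost in the order of the expected regret. Its value appears only in the tail, and to our knowledge it has not been quantified before.

For estimation, Yu et al. (2022) and Cortez et al. (2022) show that total effects can be recovered without the network. They use additive or low-order outcome models that are stable across measurements. Our adversary may change the outcomes in every round.

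Several tools below are borrowed. Change of measure is used for high-probability bandit lower bounds by Gerchinovitz and Lattimore (2016). Our adversary in Section 4 is a relative of Cover's (1965) adversary for deterministic forecasters. Optimistic bonuses come from EXP3.P (Auer et al., 2002). Finding a relevant variable through hybrid inputs is standard in learning theory (Blum et al., 1995). We handle local dependence by the coloring method of Janson (2004).

## 2 Formulation and Assumptions

There are $N=m^2$ units, labeled $U=[N]$, together with $T$ rounds and two arms, $0$ and $1$. The lower bounds extend to more arms by making the extra arms copies of arm $1$. Unit $u$ has a reward function $Y_{ut}:\{0,1\}^U\to[0,1]$ in round $t$. We write $\bar Y_t(z)=\frac1N\sum_uY_{ut}(z)$, and $\bar Y_t(a)$ for its value when all units receive arm $a$.

### 2.1 Policy

In round $t$, a policy chooses $Z_t\in\{0,1\}^U$ as a function of its past observations and its private randomness. It then observes $Y_{ut}(Z_t)$ for every $u$.

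**Definition 2.1 (Regret).** The regret is the random variable
$${\rm Reg}=\max_{a\in\{0,1\}}\sum_{t=1}^T\big(\bar Y_t(a)-\bar Y_t(Z_t)\big).$$

### 2.2 Spatial Interference

A *map* is a bijection from $U$ to the grid $[m]^2$. It induces the sup-norm distance on $U$. The ball $B(u,r)$ consists of the units at distance less than $r$ from $u$.

**Definition 2.2 (Decaying Interference; Leung, 2022; JFK).** Let $\psi:[0,\infty)\to[0,1]$ be non-increasing. An *instance* consists of a map and reward functions such that $|Y_{ut}(z)-Y_{ut}(z')|\le\psi(r)$ whenever $z$ and $z'$ agree on $B(u,r)$.

**Remark 2.3.** The condition holds if $Y_{ut}$ takes values in $[0,\psi(\rho)]$ and depends only on units at distance at most $\rho$ from $u$. All our constructions have this form. If $\psi(1)=0$, there is no interference.

The policy knows $N$, $T$ and $\psi$, but **not the map**. As in JFK, the instance is fixed before the first round.

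**Definition 2.4 (Minimax Tail).** We define
$${\rm Tail}(R)=\inf_{\rm policies}\ \sup_{\rm instances}\ \mathbb P[{\rm Reg}\ge R],\qquad {\rm VaR}_\delta=\inf\{R:{\rm Tail}(R)\le\delta\}.$$

To bound ${\rm Tail}(R)$ from below, we may draw the instance at random, independently of the policy's randomness.

## 3 Ordinary Confidence Levels

### 3.1 Upper Bound

A switchback policy faces an ordinary two-armed bandit and needs no map. For $\delta\le1/e$, the EXP3-IX policy tuned to $\delta$ has regret $O(\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta$ (Neu, 2015; Lattimore and Szepesvári, 2020, Theorem 12.1). This gives the following.

**Proposition 3.1 (Switchback).** There is an absolute constant $c_0$ such that ${\rm Tail}(c_0\sqrt{\lambda T})\le e^{-\lambda}$ for all $\lambda\ge1$.

### 3.2 Lower Bound

**Theorem 3.2 (Optimality of Switchback).** There are absolute constants $c_1,c_2,N_0>0$ such that, if $\psi(1)>0$, $N\ge N_0$ and $1\le\lambda\le\min\{\log N,T\}$, then
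$${\rm Tail}\big(c_1\psi(1)\sqrt{\lambda T}\big)\ge e^{-c_2\lambda}.$$

**Corollary 3.3.** There is an absolute constant $\delta_0>0$ such that, for fixed $\psi(1)>0$, $N\ge N_0$ and $\max\{1/N,e^{-T}\}\le\delta\le\delta_0$,
$${\rm VaR}_\delta=\Theta\big(\sqrt{T\log(1/\delta)}\big).$$

#### 3.2.1 Challenge

We will hide many pairs of units and charge a small penalty whenever a pair receives different arms. The learner must then either pay the penalty or bet almost the whole market on one arm.

The difficulty is that the data can carry on the order of $\lambda$ bits about each pair. Two typical maps are therefore easy to tell apart, and one well-chosen bit per pair would be enough to split the market at no cost. We show that this information cannot be pooled. Each pair's posterior moves, but the average of the posteriors does not.

**Lemma 3.4 (Averaged Posterior).** Let $\theta_1,\dots,\theta_h$ be independent and uniform on a finite set $\Theta$, and let $0\le\varepsilon\le1/4$. In each round $t\le T$, a procedure chooses $f_t:\Theta\to\{0,1\}$ using its past observations and private randomness. It then observes $h$ conditionally independent bits with means $\frac12-\varepsilon f_t(\theta_i)$. For every $t$,
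$$\left|\mathbb E\left[\frac1h\sum_{i=1}^hf_t(\theta_i)-\frac1{|\Theta|}\sum_{\theta\in\Theta}f_t(\theta)\right]\right|\le\frac{e^{3\varepsilon^2T}}{\sqrt h}.$$

*Proof.* Fix the private randomness, and let
$$\Lambda_{it}(\theta)=|\Theta|\cdot\mathbb P[\theta_i=\theta\mid\text{observations in rounds }1,\dots,t].$$
The likelihood factorizes over $i$, so the posterior is a product measure. Hence $\mathbb E\Lambda_{it}(\theta)=1$ and, for $i\ne i'$,
$$\mathbb E[\Lambda_{it}(\theta)\Lambda_{i't}(\theta)]=|\Theta|^2\,\mathbb P[\theta_i=\theta_{i'}=\theta]=1.$$
Thus $\Lambda_{1t}(\theta),\dots,\Lambda_{ht}(\theta)$ are uncorrelated.

Let $p=\frac12-\varepsilon f_t(\theta)$, and let $\bar p$ be the mean of the $i$-th bit in round $t$ given the past observations. Both lie in $[\frac12-\varepsilon,\frac12]$. Bayes' rule multiplies $\Lambda_{i,t-1}(\theta)$ by $p/\bar p$ or by $(1-p)/(1-\bar p)$. This factor has conditional second moment
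$$1+\frac{(p-\bar p)^2}{\bar p(1-\bar p)}\le e^{6\varepsilon^2}.$$
Therefore $\mathbb E\Lambda_{it}(\theta)^2\le e^{6\varepsilon^2T}$, and
$$\mathbb E\left|\frac1h\sum_i\Lambda_{it}(\theta)-1\right|\le\frac{e^{3\varepsilon^2T}}{\sqrt h}.$$
The expectation in the lemma is the average over $\theta$ of $\mathbb E\big[f_t(\theta)\big(\frac1h\sum_i\Lambda_{i,t-1}(\theta)-1\big)\big]$, so the claim follows. ∎

#### 3.2.2 Proof of Theorem 3.2

Put $w=\psi(1)$, $\varepsilon=\frac16\sqrt{\lambda/T}$ and $h=\lfloor N^{1/3}\rfloor$. Let $n$ be a multiple of $h$ with $N/40\le n\le N/20$.

**The instance.** Choose $n$ disjoint triples of horizontally consecutive grid points. Place units $1,\dots,n$, the *sensors*, at their centers. Place the set $V$ of remaining units uniformly at random. Let $(v_i,v_i')$ be the pair flanking sensor $i$.

Draw independent fair bits $\xi_t$ and independent $\sigma_{it}\sim{\rm Unif}[0,1]$, and set
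$$Y_{ut}(z)=w\,\mathbf 1(z_u=\xi_t)\quad(u\in V),\qquad Y_{it}(z)=w\,\mathbf 1\Big(\sigma_{it}\le\tfrac12-\varepsilon\mathbf 1(z_{v_i}\ne z_{v_i'})\Big)\quad(i\le n).$$

Fix a policy, and let $\mathbb P$ be the law of the resulting process. Define $\mathbb Q$ in the same way, except that $\xi_t$ is drawn after $Z_t$ and equals the majority arm of $Z_t$ on $V$ with probability $\frac12-\varepsilon$. Ties are broken in favor of arm $0$. By the chain rule,
$${\rm KL}(\mathbb Q\|\mathbb P)\le4\varepsilon^2T\le\lambda.$$

**Step 1: Balanced assignments split many pairs.** Let $x_t$ be the fraction of $V$ that receives arm $1$. Let $e_t$ be the fraction of the $n$ pairs whose members receive different arms. We claim that, for $N\ge N_0$,
$$\mathbb E_{\mathbb Q}\big[|1-2x_t|+e_t\big]\ge\tfrac14.\tag{1}$$

Divide the sensors into batches of size $h$. It suffices to prove (1) with $e_t$ computed within one batch. Condition on the pairs of all other sensors, and let $V'$ be $V$ with these pairs removed. The pairs of the batch consist of $2h$ distinct uniform elements of $V'$. Drawing them with replacement instead changes the expectation by $O(h^2/N)$.

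After this change, Lemma 3.4 applies with $\Theta=V'\times V'$ and $f_t(v,v')=\mathbf 1(Z_{t,v}\ne Z_{t,v'})$. Indeed, $\xi_t$ and all rewards outside the batch can be generated from $Z_t$ and private randomness.

Let $x_t'$ be the fraction of $V'$ that receives arm $1$. The mean of $f_t$ over $\Theta$ is $2x_t'(1-x_t')$. Moreover, $|x_t-x_t'|\le2n/|V|\le2/19$, and $|1-2x|+2x(1-x)\ge\frac12$ on $[0,1]$. The left side of (1) is therefore at least
$$\frac12-\frac4{19}-\frac{N^{1/12}}{\sqrt h}-O\!\left(\frac{h^2}N\right),$$
which exceeds $\frac14$ for large $N$.

**Step 2: The regret is large under $\mathbb Q$.** Let
$$r_t=\tfrac12\big(\bar Y_t(0)+\bar Y_t(1)\big)-\bar Y_t(Z_t),\qquad X=\sum_tr_t.$$
Then ${\rm Reg}\ge X$ and $|r_t|\le w$. Given the map, the past and $Z_t$, the $\mathbb Q$-mean of $r_t$ is
$$w\varepsilon\left(\frac{|V|}N|1-2x_t|+\frac nNe_t\right)\in[0,w\varepsilon].$$
By (1), $\mathbb E_{\mathbb Q}X\ge w\varepsilon T/160$. Splitting $X$ into its conditional means and a martingale gives
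$$\mathbb E_{\mathbb Q}X^2\le2(w\varepsilon T)^2+2w^2T\le74(w\varepsilon T)^2.$$
Let $\mathcal E=\{X\ge w\varepsilon T/320\}$. By the Cauchy–Schwarz inequality,
$$\frac{w\varepsilon T}{320}\le\mathbb E_{\mathbb Q}[X\mathbf 1_{\mathcal E}]\le\sqrt{\mathbb E_{\mathbb Q}X^2\cdot\mathbb Q[\mathcal E]}.$$
So $\mathbb Q[\mathcal E]$ is at least a positive absolute constant.

**Step 3: Change of measure.** The data processing inequality gives
$$\mathbb Q[\mathcal E]\log\frac1{\mathbb P[\mathcal E]}\le{\rm KL}(\mathbb Q\|\mathbb P)+\log2\le2\lambda.$$
Hence $\mathbb P[\mathcal E]\ge e^{-c_2\lambda}$. Under $\mathbb P$ the instance can be drawn in advance, and on $\mathcal E$ the regret is at least $w\sqrt{\lambda T}/1920$. ∎

## 4 A Tail That Does Not Vanish

Theorem 3.2 leaves open that a market of size ${\rm poly}(T)$ has a negligible tail slightly above $\sqrt{T\log N}$. We now rule this out.

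**Theorem 4.1 (Non-Vanishing Tail).** Let $\rho\ge1$ be an integer with $\psi(\rho)>0$, and let $d=(2\rho+1)^2$. For all $T$ and all $N\ge4d$,
$${\rm Tail}\left(\frac{\psi(\rho)}{64d}\,T^{1-\frac1{d-1}}\right)\ge2^{-T-1}.$$

### 4.1 The Construction

The grid contains $\lfloor m/\sqrt d\rfloor^2\ge N/(4d)$ disjoint squares of $d$ points. Fix $n=\lceil N/(4d)\rceil$ of them, called *blocks*. They contain at most $N/2$ points in total. Draw the map uniformly at random. Put $w=\psi(\rho)$ and $\alpha=wn/N\ge w/(4d)$.

An assignment *covers* a block if it gives arm $1$ to all $d$ of its units. There are two types of round.

- **Type 0.** Every unit $u$ earns $\alpha\mathbf 1(z_u=0)$.
- **Type 1.** The center of block $i$ earns $w\eta_{it}$ if the block is covered. All other rewards are zero.

The switches $\eta_{it}\in\{0,1\}$ all equal $1$ in the proof of Theorem 4.1. We use other choices in Section 5.

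Fix $q\in(0,1)$. An assignment is *light* if it gives arm $1$ to at most $qN$ units. In the *clairvoyant run*, round $t$ has type 1 if $Z_t$ is light, and type 0 otherwise. Thus arm $1$ is good exactly when the learner uses it too sparsely to cover many blocks.

The clairvoyant run looks at the current assignment, which an adversary may not do. However, it uses only one bit about that assignment.

**Lemma 4.2 (Guessing).** Suppose that, for every policy, the clairvoyant run has regret at least $R$ with probability at least $p$. Then ${\rm Tail}(R)\ge2^{-T}p$.

*Proof.* The policy's randomness, the map and the switches determine the clairvoyant run. Draw the $T$ types in advance, uniformly and independently of these. With conditional probability $2^{-T}$, they equal the types of the clairvoyant run. In that case the two runs coincide, by induction on $t$. ∎

Let $T_0$ and $T_1$ count the rounds of each type in the clairvoyant run. Arm $0$ earns $\alpha T_0$ in total, while the policy earns at most $\alpha(1-q)T_0$ in rounds of type 0. Suppose that arm $1$ earns at least $\beta\alpha T_1$ and that the policy earns $G$ in rounds of type 1. Then
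$${\rm Reg}\ge\alpha q\max\{T_0,\beta T_1\}-G\ge\frac\beta{1+\beta}\,\alpha qT-G.\tag{2}$$

### 4.2 Proof of Theorem 4.1

Call a block *found* if some light assignment of the clairvoyant run covers it.

**Lemma 4.3 (Blocks Are Hard to Find).** Each block is found with probability at most $T(2q)^d$.

*Proof.* Fix a block $i$. Condition on the policy's randomness and on the placement of units in the other blocks. The units of block $i$ are then a uniform sample without replacement from a pool of at least $N/2$ units.

Consider the clairvoyant run in which block $i$ never pays in rounds of type 1. This run is determined by the conditioning. Each of its light assignments covers block $i$ with probability at most $(2q)^d$. If none does, the true run is identical to it, and block $i$ is not found. ∎

Take $q=\frac14T^{-1/(d-1)}$, so that $T(2q)^d=2^{2-d}q\le q/8$. By Markov's inequality, with probability at least $\frac12$, at most a fraction $q/4$ of the blocks are found. In that case $G\le\alpha qT/4$, and (2) with $\beta=1$ gives
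$${\rm Reg}\ge\frac{\alpha qT}4\ge\frac w{64d}\,T^{1-\frac1{d-1}}.$$
Lemma 4.2 completes the proof. ∎

### 4.3 Implications of Theorem 4.1

Choosing $\rho$ to be a large constant gives the first corollary below. Choosing $\rho=\lceil\sqrt{\log T}\rceil$ gives the second.

**Corollary 4.4 (Unbounded Range).** Suppose $\psi(r)>0$ for all $r$, and fix $\epsilon>0$. For all sufficiently large $T$ and all $N\ge T$, we have ${\rm Tail}(T^{1-\epsilon})\ge2^{-T-1}$.

**Corollary 4.5 (Power-Law Interference).** Suppose $\psi(r)=\min\{1,r^{-c}\}$ with $c>0$. For all sufficiently large $T$ and all $N\ge T$, we have ${\rm Tail}(R)\ge2^{-T-1}$ for some $R=\Omega\big(T/(\log T)^{1+c/2}\big)$.

**Remark 4.6 (Coarse Locations).** Suppose the grid consists of $D$ equal square districts, each with at least $4d$ units, and the policy knows every unit's district. Then Theorem 4.1 holds with $2^{-DT-1}$ in place of $2^{-T-1}$.

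To see this, run the construction in each district, with its own blocks, random map and types. Lemma 4.3 is unchanged. Inequality (2) holds with $T_0$ and $T_1$ averaged over districts, and Lemma 4.2 now guesses $DT$ bits.

## 5 The Far Tail

From now on we consider *$\kappa$-neighborhood interference*, $\psi(r)=\mathbf 1(r<\kappa)$, for an integer $\kappa\ge2$. The reward of $u$ depends only on $B(u):=B(u,\kappa)$, which contains at most $d=(2\kappa-1)^2\ge9$ units. We assume $N\ge4d$.

### 5.1 Lower Bound

At a further cost in probability, the adversary can also guess which blocks will be covered.

**Theorem 5.1 (Lower Bound).** For every $q\in(0,1/8]$,
$${\rm Tail}\left(\frac{qT}{20d}\right)\ge2^{-T-1-NTq^d}.$$

*Proof.* Use the construction of Section 4.1 with $\rho=\kappa-1$, so that $w=1$. Let the switches be independent fair bits.

The *silent run* is the clairvoyant run with all switches replaced by $0$. Its observations do not depend on the map, and so neither do its assignments. Let $\mathcal X$ be the set of pairs $(i,t)$ such that, in the silent run, $Z_t$ is light and covers block $i$. Since the map is uniform, $\mathbb E|\mathcal X|\le nTq^d$.

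By Jensen's inequality, all switches in $\mathcal X$ equal $0$ with probability
$$\mathbb E\,2^{-|\mathcal X|}\ge2^{-NTq^d}.$$
On this event the clairvoyant run equals the silent run, and $G=0$.

A light assignment covers at most $qN/d\le n/2$ blocks. So at least $nT_1/2$ switches belong to rounds of type 1 and lie outside $\mathcal X$. With conditional probability at least $\frac12$, at least half of these equal $1$. Arm $1$ then earns at least $\alpha T_1/4$, and (2) gives ${\rm Reg}\ge\alpha qT/5\ge qT/(20d)$. Apply Lemma 4.2. ∎

### 5.2 Challenges for the Upper Bound

We would like to detect which units influence each other and then cluster them. There are three obstacles.

First, cluster randomization reveals only which cluster influences a unit. To identify the individual responsible, we occasionally *shatter* a cluster and randomize its members independently.

Second, an effect that needs $d$ units on a rarely played arm is almost invisible. We therefore tolerate more bias when an arm has small weight, and offset it with a bonus.

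Third, we want a failure probability of $e^{-NTq^d}$. Events this rare include many false detections, so the clustering must survive them.

### 5.3 Influence Tests and Our Policy

The policy has one parameter, $q\in(0,1/4]$. Set
$$A=(d+3)4^d,\qquad K=33d^44^d.$$

**Weights and phases.** The policy maintains probabilities $P_{ta}\propto\exp\big(T^{-1/2}\sum_{t'<t}g_{t'}(a)\big)$, with gains $g_t$ defined below. The arm with the smaller probability $p_t\le\frac12$ is *trailing*, and the other is *leading*. Ties are broken by a fixed rule.

If $p_t<q$, the round is *idle*. Otherwise, its *phase* $\phi$ consists of the identity of the trailing arm and the integer $j\ge0$ with $2^jq\le p_t<2^{j+1}q$. For this phase, define
$$\tau=4^{-j},\qquad s=\frac{4d}{\tau^2},\qquad \gamma_a=\begin{cases}1&\text{if $a$ is trailing},\\3\cdot2^jq&\text{if $a$ is leading}.\end{cases}$$
The rounds of a phase need not be consecutive. Each phase keeps its own graph $H_\phi$ on $U$, initially empty.

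**Definition 5.2 (Admissible Partition).** A partition of $U$ is *admissible* for $H_\phi$ if every cluster has at most $s$ units, and some set of at most $9d\tau N$ units touches every edge of $H_\phi$ that joins different clusters.

**Randomization.** Given a partition, let $C[u]$ be the cluster of $u$. Each cluster $C$ independently draws a state $W_C$. The state is $\star$ (shattered) with probability $q$, and is arm $a$ with probability $(1-q)P_{ta}$. Each unit $v$ also draws an independent fair bit $F_v$. It receives arm $F_v$ if its cluster is shattered, and arm $W_{C[v]}$ otherwise.

We use the Horvitz–Thompson estimator that ignores interference between clusters:
$$\widehat Y_t(a)=\frac1N\sum_u\frac{\mathbf 1(W_{C[u]}=a)}{(1-q)P_{ta}}\,Y_{ut}(Z_t).$$

**Tests.** A *test* is a tuple $(a,u,v,S)$, where $a$ is an arm, $S$ is a set of at most $d$ units, and $u,v$ are distinct members of $S$. It measures how much bias $v$ causes at $u$, on the guess that $S=B(u)$. There are at most $N^{d+1}$ tests. Each phase keeps a *score* for each test, initially zero.

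In a round of phase $\phi$, a test is *live* if $C[u]\ne C[v]$ and $\{u,v\}\notin H_\phi$. Order $S$ cluster by cluster, with $C[u]$ first, by a rule that does not depend on $v$. Write $Z=Z_t$. Obtain $Z^-$ from $Z$ by resetting to $a$ all units of $S$ that precede $v$. Obtain $Z^+$ by also resetting $v$ to $a$.

For $\zeta\in\{0,1\}^{S\setminus v}$, let
$$\nu(\zeta)=\frac1{\gamma_a}\mathbb P_t\big[Z^-_{S\setminus v}=\zeta,\ Z_v\ne a\big],\qquad \pi(\zeta)=\mathbb P_t\big[Z_{S\setminus v}=\zeta,\ W_{C[v]}=\star\big]>0.$$
Here $\mathbb P_t$ and $\mathbb E_t$ refer to the randomization of round $t$, given everything before it. Neither $\nu$ nor $\pi$ involves the map. The *increment* of a live test is
$$I_t=2\omega\big(\chi Y_{ut}(Z)-\tau\big),\qquad \omega=\mathbf 1(W_{C[v]}=\star)\,\frac{\nu(Z_{S\setminus v})}{\pi(Z_{S\setminus v})},$$
where $\chi=1$ if $F_v=a$ and $\chi=-1$ otherwise. A test that is not live has $I_t=0$.

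**Algorithm 1.** In an idle round, give the leading arm to every unit. Set its gain to $\bar Y_t(Z_t)$, and set the trailing arm's gain to $1$. In a round of phase $\phi$, do the following.

1. Choose an admissible partition for $H_\phi$. If none exists, use singletons.
2. Randomize as above and observe the rewards.
3. Add $I_t$ to the score of each test. A test *fires* when its score reaches $A\tau T$, and the edge $\{u,v\}$ is then added to $H_\phi$.
4. Set $g_t(a)=\min\{1,\widehat Y_t(a)\}$ for both arms. In the first $\lceil K\tau T\rceil$ rounds of the phase, add a *bonus* of $1$ to the trailing arm's gain.

### 5.4 A High-Probability Regret Bound

**Theorem 5.3 (Upper Bound).** Suppose $N\ge T$ and $(\log N/T)^{1/d}\le q\le1/4$. On every instance, Algorithm 1 satisfies
$$\mathbb P[{\rm Reg}\ge15KqT]\le e^{-NTq^d}.$$
This also holds against an *adaptive* adversary, who fixes the map in advance but chooses the reward functions of round $t$ after seeing the earlier rounds.

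### 5.5 Implications of Theorem 5.3

**Corollary 5.4 (Exact Tail Exponent).** Suppose $N\ge T$ and $15K\,T^{1-1/d}(\log N)^{1/d}\le R\le T/(160d)$. Then, with constants depending only on $d$,
$$-\log{\rm Tail}(R)=\Theta\big(NT(R/T)^d\big).$$

*Proof.* Apply Theorem 5.3 with $q=R/(15KT)$ and Theorem 5.1 with $q=20dR/T$. In this range, $T+1\le NT(R/T)^d$. ∎

Together, Theorems 4.1 and 5.3 place the regret level at which the tail becomes exponentially small in $N$ between $T^{1-1/(d-1)}$ and $T^{1-1/d}(\log N)^{1/d}$. For an adaptive adversary, the powers of $T$ match.

**Proposition 5.5 (Adaptive Adversary).** For every policy, some adaptive adversary forces regret at least $T^{1-1/d}/(64d)$ with probability at least $2^{-T-1}$.

*Proof.* Use the construction of Section 4.1 with $\rho=\kappa-1$ and $q=\frac14T^{-1/d}$. Set $\eta_{it}=0$ if block $i$ was covered in an earlier round of type 1, and $\eta_{it}=1$ otherwise. The proofs of Lemmas 4.2 and 4.3 are unchanged.

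Since $T(2q)^d=2^{-d}$, with probability at least $\frac12$ at most a fraction $2^{1-d}$ of the blocks are found. Each block pays the policy at most once, so $G\le2^{1-d}\alpha\le\alpha qT/64$. Inequality (2) with $\beta=\frac12$ gives ${\rm Reg}\ge\alpha qT/4\ge T^{1-1/d}/(64d)$. ∎

### 5.6 Discussion: Interpretation in VaR

With hidden locations, a larger market can be riskier. Take $\delta=e^{-T}$, one of the levels that JFK use for illustration. If $T\le N\le{\rm poly}(T)$, Theorem 5.3 gives
$${\rm VaR}_\delta=O\big(T^{1-1/d}(\log T)^{1/d}\big).$$
If $N\ge e^T$, Corollary 3.3 gives ${\rm VaR}_\delta=\Theta(T)$. More units allow more diversification, but they also make each unit's neighbors harder to identify.

## 6 Proof of Theorem 5.3

Put $L=NTq^d$. The assumptions give $q^{-d}\le T\le L$. We include the reward functions of round $t$ in the conditioning of $\mathbb E_t$, so the proof covers adaptive adversaries. In a non-idle round, let $\mu_t(a)=\mathbb E_t\widehat Y_t(a)$.

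We repeatedly use the following consequence of Markov's inequality. If an adapted sequence satisfies $\mathbb E_te^{X_t}\le e^b$ for all $t$, then
$$\mathbb P\Big[\sum_{t=1}^TX_t\ge y\Big]\le e^{bT-y}.\tag{3}$$

After identifying what a test measures, we bound the false edges, the bias $\bar Y_t-\mu_t$ and the fluctuation $\widehat Y_t-\mu_t$ in turn.

### 6.1 What a Test Measures

For a given phase, write $M=4^d\tau^4q^{-d}$.

**Lemma 6.1.** Every live test satisfies $\mathbb E_t\omega\le1$ and $\omega\le M$. For a test with $S=B(u)$ and $C[u]\ne C[v]$, define
$$\Delta_t=\frac1{\gamma_a}\mathbb E_t\big[Y_{ut}(Z^+)-Y_{ut}(Z^-)\big].$$
Then $\Delta_t\le1$. If the test is live, then also $\Delta_t\le\mathbb E_tI_t+2\tau$.

*Proof.* We have $\mathbb P_t[Z_v\ne a]\le\gamma_a$, since for the leading arm this probability is at most $p_t+q$. Hence $\mathbb E_t\omega=\sum_\zeta\nu(\zeta)\le1$. Also $\Delta_t\le1$, because $Z^+=Z^-$ unless $Z_v\ne a$.

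The ratio $\nu/\pi$ factorizes over the clusters that meet $S$.

- Each cluster before $C[v]$ contributes at most $1/((1-q)P_{ta})\le2/(2^jq)$. There are at most $d-1$ of these.
- The cluster $C[v]$ contributes at most $2^d/q$. Its numerator, including the factor $1/\gamma_a$, is at most $1$, and its denominator is at least $q2^{-d}$.
- Each later cluster contributes $1$.

Thus $\omega\le4^dq^{-d}2^{-j(d-1)}\le M$, where we used $d-1\ge8$.

Finally, $F_v$ is independent of $(W_{C[v]},Z_{S\setminus v})$, and $Z_v=F_v$ whenever $\omega\ne0$. If $S=B(u)$, the reward is a function of $(Z_{S\setminus v},Z_v)$, and so
$$\mathbb E_t[2\omega\chi Y_{ut}(Z)]=\sum_\zeta\nu(\zeta)\big(Y_{ut}(\zeta,a)-Y_{ut}(\zeta,1-a)\big)=\Delta_t.$$
Therefore $\mathbb E_tI_t=\Delta_t-2\tau\mathbb E_t\omega\ge\Delta_t-2\tau$. ∎

A test that has fired is never live again in that phase. Also, $I_t\le2M\le A\tau T$, because $q^{-d}\le T$. Consequently,
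$$\text{every score is at most }2A\tau T.\tag{4}$$

### 6.2 Bounding the False Edges

Call an edge $\{u,v\}$ *false* if $v\notin B(u)$. This condition is symmetric in $u$ and $v$.

**Lemma 6.2.** Fix a phase $\phi$. Except with probability $e^{-2L}$, an admissible partition exists in every round of $\phi$.

*Proof.* Call a family of tests $(a_i,u_i,v_i,S_i)$ *separated* if $v_i\notin B(u_i)$ for every $i$, and $v_i\notin S_{i'}\cup B(u_{i'})$ for all $i\ne i'$. Fix a separated family of size $r=\lceil\tau N\rceil$, and put $\theta=\tau/M$.

In a round of $\phi$, condition on all the randomization except the bits $F_{v_1},\dots,F_{v_r}$. This fixes each weight $\omega_i$ and each reward $Y_{u_it}(Z)$, while the $\chi_i$ remain independent fair signs. For a live test, the conditional mean of $e^{\theta I_t}$ is
$$e^{-2\theta\omega\tau}\cosh\big(2\theta\omega Y_{ut}(Z)\big)\le e^{-2\theta\omega\tau+2\theta^2\omega^2}\le1,$$
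since $\theta\omega\le\tau$. By (3), all $r$ tests fire with probability at most
$$e^{-r\theta A\tau T}=e^{-r(d+3)Tq^d/\tau^2}.$$
There are at most $N^{(d+1)r}$ families, and $\log N\le Tq^d$. So the probability that some separated family of $r$ tests fires is at most $e^{-2rTq^d/\tau^2}\le e^{-2L}$. Assume that none does.

Take a maximal matching among the false edges of the final graph $H_\phi$. For each matched edge, choose a test whose firing added it. The units $v_i$ of these tests are distinct. Draw an arc from $i'$ to $i\ne i'$ if $v_i\in S_{i'}\cup B(u_{i'})$. Every out-degree is at most $2d$, so the underlying graph has average degree at most $4d$.

By Turán's theorem, at least a fraction $1/(4d+1)$ of these tests form an independent set, which is a separated family. The matching therefore has fewer than $(4d+1)\tau N$ edges. Its endpoints touch every false edge.

Now cut the true grid into squares of side $\ell=2\sqrt d/\tau$, truncated at the border. Each square has at most $\ell^2=s$ units. There are at most $2m/\ell$ cutting lines. For each line, at most $2(\kappa-1)m\le\sqrt d\,m$ units have a neighborhood that crosses it. Thus at most $\tau N$ units suffice to touch all non-false edges between different squares.

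In total, $(8d+3)\tau N\le9d\tau N$ units suffice. Since $H_\phi$ only grows, this partition is admissible throughout the phase. ∎

### 6.3 Bounding the Bias

**Lemma 6.3.** Fix a phase $\phi$ and an arm $a$. Except with probability $e^{-2L}$, the following holds: if every partition used in $\phi$ is admissible, then
$$\sum_{t\in\phi}\big(\bar Y_t(a)-\mu_t(a)\big)\le\gamma_aK\tau T.$$

*Proof.* Call the tests $(a,u,v,B(u))$ *true*. There are at most $dN$ of them.

Conditioning on $W_{C[u]}=a$ has the same effect on the law of $Z$ as resetting $C[u]$ to $a$. Resetting the remaining units of $B(u)$ one at a time therefore gives the telescoping identity
$$\bar Y_t(a)-\mu_t(a)=\frac{\gamma_a}N\sum_u\ \sum_{v\in B(u)\setminus C[u]}\Delta_t(a,u,v,B(u)).$$
A term whose test is not live corresponds to an edge of $H_\phi$ between different clusters. Each unit occurs as $u$ or $v$ in at most $2d$ true tests. By admissibility, there are at most $18d^2\tau N$ such terms. Lemma 6.1 now gives
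$$\frac N{\gamma_a}\sum_{t\in\phi}\big(\bar Y_t(a)-\mu_t(a)\big)\le(18d^2+2d)\tau NT+\sum_{t\in\phi}\sum_{\rm true}\mathbb E_tI_t.\tag{5}$$

We next compare the last sum with the scores. The increment of a true test depends on the states and bits of at most $d$ clusters. Each cluster is involved in fewer than $sd^2$ true tests. So, in each round, greedy coloring divides the true tests into $J=sd^3$ classes, each consisting of mutually independent increments.

Put $\theta=\tau/(4M)$. Since $|I_t|\le4\omega$, we have $|\theta I_t|\le1$ and $\mathbb E_tI_t^2\le16M$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ yields
$$\mathbb E_te^{\theta(\mathbb E_tI_t-I_t)}\le e^{16\theta^2M}=e^{4\theta\tau}.$$
By independence within classes and Hölder's inequality across classes,
$$\mathbb E_t\exp\Big(\frac\theta J\sum_{\rm true}(\mathbb E_tI_t-I_t)\Big)\le\exp\Big(\frac{4\theta\tau dN}J\Big).$$
By (3), except with probability $e^{-2L}$,
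$$\sum_{t\in\phi}\sum_{\rm true}(\mathbb E_tI_t-I_t)\le4d\tau NT+\frac{2LJ}\theta=(4d+32d^44^d)\,\tau NT.$$
By (4), $\sum_{t\in\phi}\sum_{\rm true}I_t\le2dA\tau NT$. Substitute both bounds into (5), and note that
$$18d^2+6d+2dA+32d^44^d\le K.\qquad∎$$

### 6.4 Bounding the Fluctuation

**Lemma 6.4.** Fix an arm $a$. Except with probability $e^{-2L}$,
$$\sum_{t\text{ non-idle}}\big|\widehat Y_t(a)-\mu_t(a)\big|\le4d^{3/2}qT.$$

*Proof.* Redrawing the state and bits of a cluster $C$ affects at most $d|C|$ terms of $\widehat Y_t(a)$. Each term changes by at most $2/(N2^jq)$. Since $\sum_C|C|^2\le sN$ and $\tau\ge4q^2$, the sum over clusters of the squared maximal changes is at most
$$\frac{4d^2s}{N4^jq^2}=\frac{16d^3}{\tau Nq^2}\le\frac{4d^3}{Nq^4}=:\Gamma.$$
Write $X_t=\widehat Y_t(a)-\mu_t(a)$, with $X_t=0$ in idle rounds. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P_t[|X_t|\ge y]\le2e^{-2y^2/\Gamma}$. Integrating, we obtain $\mathbb E_te^{X_t^2/\Gamma}\le3$.

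By (3), except with probability $e^{-2L}$, we have $\sum_tX_t^2\le\Gamma(T\log3+2L)\le4\Gamma L$. The Cauchy–Schwarz inequality then gives
$$\sum_t|X_t|\le\sqrt{4\Gamma LT}=4d^{3/2}q^{(d-4)/2}T\le4d^{3/2}qT.\qquad∎$$

### 6.5 Combining the Bounds

There are at most $2\log_2(1/q)$ phases. So the conclusions of Lemmas 6.2–6.4 hold for all phases and both arms, except with probability
$$\big(6\log_2(1/q)+2\big)e^{-2L}\le e^{-L}.$$
Assume that they hold.

**The gains nearly dominate the true rewards.** Fix an arm $a$. In idle rounds, $g_t(a)\ge\bar Y_t(a)$. In other rounds, $\mu_t(a)\in[0,1]$, and so
$$\min\{1,\widehat Y_t(a)\}\ge\mu_t(a)-|\widehat Y_t(a)-\mu_t(a)|.$$
In a phase where $a$ trails, its total bias is at most $K\tau T$, and also at most the number of rounds in the phase. The bonus therefore covers it. In the phases where $a$ leads, the total bias is at most $\sum_j3\cdot2^jq\cdot K4^{-j}T\le6KqT$. Hence
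$$\sum_t\bar Y_t(a)\le\sum_tg_t(a)+(6K+4d^{3/2})\,qT.\tag{6}$$

**The weights track the gains.** For any sequence of gains in $[0,2]$, exponential weights on two arms with rate $\eta$ has regret at most $(\log2)/\eta+\eta T/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). With $\eta=T^{-1/2}$,
$$\sum_tg_t(a)\le\sum_t\sum_{a'}P_{ta'}g_t(a')+2\sqrt T.\tag{7}$$

**The policy earns the weighted gains.** In a non-idle round, the definition of $\widehat Y_t$ gives
$$\bar Y_t(Z_t)\ge(1-q)\sum_{a'}P_{ta'}\widehat Y_t(a')\ge\sum_{a'}P_{ta'}\min\{1,\widehat Y_t(a')\}-q.$$
In an idle round, $\bar Y_t(Z_t)\ge\sum_{a'}P_{ta'}g_t(a')-q$. The bonuses, weighted by $p_t$, sum to at most
$$2\sum_{j:\,2^jq\le1/2}\big(K4^{-j}T+1\big)2^{j+1}q\le8KqT+4.$$
Therefore
$$\sum_t\sum_{a'}P_{ta'}g_t(a')\le\sum_t\bar Y_t(Z_t)+(8K+1)qT+4.\tag{8}$$

Finally, $1\le\sqrt T\le qT$. Combining (6)–(8) gives
$${\rm Reg}\le(14K+4d^{3/2}+7)\,qT<15KqT.\qquad∎$$
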